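\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\b{\boldsymbol}
\def\RR{\mathbb R}

\title{A Short Convergence Proof for the Nonlinear Spectral Method\\
for Core--Periphery Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the main theorem of Tudisco and Higham
on core--periphery detection. For a nonnegatively weighted, undirected network
without isolated nodes, and for all parameters $p>\alpha>1$, their relaxed
optimization problem has a unique solution, this solution is positive, and
their iteration converges to it from every positive starting vector.
Convergence follows by comparing the upper and lower limits of the iterates
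and exchanging two summation indices. Optimality and uniqueness follow from
Bernoulli's inequality. Separately, we recover the linear rate
$(\alpha-1)/(p-1)$. We also show that the contraction property behind the
original proof fails on a four-node path when $\alpha<p\le 2\alpha-1$.
\end{abstract}

\section{Motivation}\label{sec:mot}
In many networks, most edges have at least one end in a small group of nodes.
This group is called the \emph{core} and the other nodes form the
\emph{periphery} \cite{BE}. To uncover such structure, Tudisco and Higham
\cite{TH19} score the nodes by maximizing a quality function over a sphere,
and they compute the scores with a nonlinear version of the power method.
Their main result, \cite[Theorem~4.5]{TH19}, concerns connected, undirected
networks and two parameters $p>\alpha>1$. It provides
\begin{itemize}
\item \emph{existence and uniqueness}: there is exactly one maximizer, and all
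of its entries are positive, and
\item \emph{global convergence}: the iteration tends to this maximizer from
every positive starting vector.
\end{itemize}

Our purpose is to prove this theorem, over its full parameter range, in about
a page. The proof rests on one observation. The new score of a node increases
with its own old score and decreases with those of its neighbors. This gives
one inequality for the upper limit of each score and another for the lower
limit. After rescaling and summing over the nodes, the two bounds coincide,
because the network is undirected. The proof needs no derivative estimate,
metric, fixed point theorem or Lagrange multiplier, and the existence of a
maximizer comes out as a by-product.

Section~\ref{sec:bg} describes the problem and reviews earlier work. The
whole proof is in subsection~\ref{sec:proof}. The remaining material is
supplementary: subsection~\ref{sec:rate} treats the rate of convergence,
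section~\ref{sec:example} tests the contraction approach on a small network,
and section~\ref{sec:disc} has closing comments.

\section{Background}\label{sec:bg}
\subsection{Notation}
Vectors appear in bold. Inequalities, products, powers, exponentials and
logarithms of vectors are understood entry by entry, and a superscript $(k)$
counts iterations. We write
$\mathcal S_p^+=\{\b x\in\RR^n:\b x\ge0,\ \|\b x\|_p=1\}$.

Throughout, the adjacency matrix $A=(a_{ij})\in\RR^{n\times n}$ is symmetric
and nonnegative, and every degree $d_i=\sum_j a_{ij}$ is positive. This
includes every connected network with at least one edge, which is the setting
of \cite{TH19}. The parameters satisfy $p>\alpha>1$.

\subsection{The Optimization Problem and the Iteration}
For $s,t\ge0$ let $\mu(s,t)=(s^\alpha+t^\alpha)^{1/\alpha}$. The relaxed
core--periphery problem of \cite{TH19} is
\begin{equation}\label{eq:problem}
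\max_{\b x\in\mathcal S_p^+}f_\alpha(\b x),\qquad
f_\alpha(\b x)=\sum_{i,j=1}^n a_{ij}\,\mu(x_i,x_j).
\end{equation}
With $q=p/(p-1)$, the nonlinear spectral method starts from $\b x^{(0)}>0$
and sets $\b x^{(k+1)}=G_\alpha(\b x^{(k)})$, where
\begin{equation}\label{eq:G}
G_\alpha(\b x)=\frac{F_\alpha(\b x)^{q-1}}{\|F_\alpha(\b x)\|_q^{q-1}},
\qquad
F_\alpha(\b x)_i=2\sum_{j=1}^n a_{ij}\,\varphi(x_i,x_j),
\end{equation}
and, for $s,t>0$,
\[
\varphi(s,t)=s^{\alpha-1}\mu(s,t)^{1-\alpha}
=\bigl(1+(t/s)^\alpha\bigr)^{1/\alpha-1}.
\]
The last expression shows that $\varphi$ is continuous, takes values in
$(0,1)$, increases with $s$, decreases with $t$, and depends only on $t/s$.

It is convenient to leave out the normalization. Define $T(\b y)>0$ by
\begin{equation}\label{eq:T}
T(\b y)_i^{\,p-1}=\sum_j a_{ij}\,\varphi(y_i,y_j),\qquad \b y>0.
\end{equation}
Since $q-1=1/(p-1)=q/p$, we have $G_\alpha(\b y)=T(\b y)/\|T(\b y)\|_p$.
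Rescaling $\b y$ does not change $T(\b y)$. Hence the sequence given by
$\b y^{(0)}=\b x^{(0)}$ and $\b y^{(k+1)}=T(\b y^{(k)})$ satisfies
\begin{equation}\label{eq:normalize}
\b x^{(k)}=\b y^{(k)}/\|\b y^{(k)}\|_p,\qquad k\ge1.
\end{equation}

\subsection{Earlier Convergence Arguments}
The argument in \cite{TH19} uses four lemmas. Three of them link the
maximizers in \eqref{eq:problem} to positive fixed points of $G_\alpha$, and
the fourth bounds the logarithmic derivatives of $G_\alpha$. The mean value
theorem converts this bound into a Lipschitz constant
\[
C=\frac{\alpha-1}{p-1}
\]
for the Thompson metric $d_T(\b x,\b y)=\|\log\b x-\log\b y\|_\infty$, and
Banach's theorem is then applied. Section~\ref{sec:example} shows that this
constant is too small by a factor of at least two.

The same authors later treated directed networks \cite{TH19b} and hypergraphs
\cite{TH22}. The hypergraph result \cite[Theorem~4.1]{TH22} includes the
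graph statement and the rate $C$; its proof, which they describe as relatively
long, occupies an appendix. For multiplex networks, Bergermann, Stoll and
Tudisco \cite[Theorem~3.1]{BST} obtain global convergence under a condition
that involves $2C$ and requires $p>2\alpha-1$. For other parameters they show
that the objective increases at each step unless a critical point has been
reached \cite[Theorem~3.2]{BST}.

We use none of these results, but our ingredients have clear precedents.
Trapping an orbit between upper and lower bounds is the standard way to study
maps with an increasing and a decreasing part; see Gouz\'e and Hadeler
\cite{GH} and Smith \cite{Smith}. Showing that two such bounds agree by
summing over the edges of a graph in both directions is the device of Salez
\cite[proof of Theorem~2]{Salez}, who applied it to an order-reversing
message-passing iteration. That is the closest argument known to us. Finally,
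Lemma~\ref{lem:max} expresses the concavity of $f_\alpha$ in the variables
$x_i^p$. This substitution is familiar for norms of nonnegative matrices; see
Steinberg \cite{St} and the account in \cite[section~2.2]{OV}. Our
contribution is to notice that the two-way summation applies to \eqref{eq:T}
once the factor $y_i^{\alpha-1}$ is divided out, and that the full theorem
follows.

\section{Analysis of the Nonlinear Spectral Method}\label{sec:analysis}
\subsection{Convergence, Existence and Uniqueness}\label{sec:proof}
We first show that the iteration converges, without reference to the
optimization problem.

\begin{lemma}\label{lem:conv}
For any $\b y^{(0)}>0$, the sequence $\b y^{(k+1)}=T(\b y^{(k)})$ converges to
a vector $\b z>0$ such that
\begin{equation}\label{eq:fixed}
z_i^{p-\alpha}=\sum_j a_{ij}\,\mu(z_i,z_j)^{1-\alpha},\qquad i=1,\dots,n.
\end{equation}
\end{lemma}

\begin{proof}
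As $\varphi<1$, all entries of all iterates are bounded by some $R$. Then
$\mu(y_i^{(k)},y_j^{(k)})\le2R$, so \eqref{eq:T} gives
\[
\bigl(y_i^{(k+1)}\bigr)^{p-1}\ge c\,\bigl(y_i^{(k)}\bigr)^{\alpha-1},
\qquad c=(2R)^{1-\alpha}\min_j d_j>0.
\]
Choose $\varepsilon>0$ with $\varepsilon\le\min_i y_i^{(0)}$ and
$\varepsilon^{p-\alpha}\le c$. By induction, $y_i^{(k)}\ge\varepsilon$ for all
$i$ and $k$. Therefore
\[
\ell_i=\liminf_{k\to\infty}y_i^{(k)}\qquad\text{and}\qquad
u_i=\limsup_{k\to\infty}y_i^{(k)}
\]
satisfy $0<\ell_i\le u_i<\infty$.

The function $\varphi$ is continuous, increasing in its first argument and
decreasing in its second. Taking upper and lower limits in \eqref{eq:T} thus
yields
\begin{equation}\label{eq:limits}
u_i^{p-1}\le\sum_j a_{ij}\,\varphi(u_i,\ell_j),\qquad
\ell_i^{p-1}\ge\sum_j a_{ij}\,\varphi(\ell_i,u_j).
\end{equation}
Divide these inequalities by $u_i^{\alpha-1}$ and $\ell_i^{\alpha-1}$,
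respectively, and sum over $i$:
\begin{equation}\label{eq:key}
\sum_i u_i^{p-\alpha}
\le\sum_{i,j}a_{ij}\,\mu(u_i,\ell_j)^{1-\alpha}
=\sum_{i,j}a_{ij}\,\mu(\ell_i,u_j)^{1-\alpha}
\le\sum_i\ell_i^{p-\alpha}.
\end{equation}
The equality comes from exchanging $i$ and $j$, since $A$ and $\mu$ are
symmetric. As $\b\ell\le\b u$ and $p>\alpha$, \eqref{eq:key} forces
$\b\ell=\b u$. So the sequence converges to $\b z=\b\ell=\b u$, and
\eqref{eq:limits} reduces to \eqref{eq:fixed}.
\end{proof}

Next we show that \eqref{eq:fixed} certifies a strict global maximum.

\begin{lemma}\label{lem:max}
Let $\b z>0$ satisfy \eqref{eq:fixed}. Then $f_\alpha(\b x)<f_\alpha(\b z)$
for every $\b x\ge0$ with $\|\b x\|_p=\|\b z\|_p$ and $\b x\ne\b z$.
\end{lemma}

\begin{proof}
For $0<m<r$, $s\ge0$ and $t>0$ we have
\begin{equation}\label{eq:bernoulli}
\frac{s^m-t^m}{m}\le t^{m-r}\,\frac{s^r-t^r}{r},
\qquad\text{with equality only if } s=t.
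\end{equation}
This is Bernoulli's inequality $\rho^{m/r}-1\le\frac mr(\rho-1)$ at
$\rho=(s/t)^r$. With $(m,r)=(1,\alpha)$ it gives
\[
\mu(x_i,x_j)-\mu(z_i,z_j)\le\mu(z_i,z_j)^{1-\alpha}\,
\frac{(x_i^\alpha-z_i^\alpha)+(x_j^\alpha-z_j^\alpha)}{\alpha}.
\]
Multiply by $a_{ij}$ and sum, using symmetry and \eqref{eq:fixed}. Then apply
\eqref{eq:bernoulli} with $(m,r)=(\alpha,p)$, noting that $x_i\ne z_i$ for
some $i$. The result is
\[
f_\alpha(\b x)-f_\alpha(\b z)
\le2\sum_i z_i^{p-\alpha}\,\frac{x_i^\alpha-z_i^\alpha}{\alpha}
<2\sum_i\frac{x_i^p-z_i^p}{p}=0.\qedhere
\]
\end{proof}

Together, the two lemmas give \cite[Theorem~4.5]{TH19}.

\begin{theorem}\label{thm:main}
Let $A$ be symmetric and nonnegative with no zero row, and let $p>\alpha>1$.
Problem \eqref{eq:problem} has exactly one solution $\b x^\star$, and
$\b x^\star>0$. For every $\b x^{(0)}>0$, the iterates
$\b x^{(k+1)}=G_\alpha(\b x^{(k)})$, $k\ge0$, lie in $\mathcal S_p^+$ and
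converge to $\b x^\star$.
\end{theorem}

\begin{proof}
By \eqref{eq:normalize} and Lemma~\ref{lem:conv}, the iterates lie in
$\mathcal S_p^+$ and converge to $\b x^\star=\b z/\|\b z\|_p>0$, where $\b z$
satisfies \eqref{eq:fixed}. Since
$f_\alpha(\lambda\b x)=\lambda f_\alpha(\b x)$ for $\lambda>0$,
Lemma~\ref{lem:max} shows that $f_\alpha$ is strictly larger at $\b x^\star$
than at any other point of $\mathcal S_p^+$. Hence $\b x^\star$ is the only
solution of \eqref{eq:problem}. In particular, it does not depend on
$\b x^{(0)}$.
\end{proof}

\subsection{Rate of Convergence}\label{sec:rate}
The theorem says nothing about speed. However, once convergence is known, the
same exchange of indices gives the rate $C=(\alpha-1)/(p-1)$ reported in
\cite{TH19,TH22}.

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem~\ref{thm:main} there is a constant $K$,
depending on $A$, $\alpha$, $p$ and $\b x^{(0)}$, such that
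$\|\b x^{(k)}-\b x^\star\|_\infty\le KC^k$ for all $k$.
\end{corollary}

\begin{proof}
With $\b z$ from Lemma~\ref{lem:conv}, put
\[
b_{ij}=a_{ij}\,\mu(z_i,z_j)^{1-\alpha},\qquad
w_i=\sum_j b_{ij}=z_i^{p-\alpha},\qquad
\theta_{ij}=\frac{z_j^\alpha}{z_i^\alpha+z_j^\alpha},
\]
so that $b_{ij}=b_{ji}$ and $\theta_{ij}+\theta_{ji}=1$. The errors
$\b h^{(k)}=\log\b y^{(k)}-\log\b z$ tend to zero and obey
$\b h^{(k+1)}=\Phi(\b h^{(k)})$, where
$\Phi(\b h)=\log T(\b z e^{\b h})-\log\b z$ is smooth and $\Phi(\b 0)=\b 0$.
To first order in $\b h$, the change in
$\log\varphi(z_ie^{h_i},z_je^{h_j})$ is $(\alpha-1)\theta_{ij}(h_i-h_j)$.
Also $a_{ij}\varphi(z_i,z_j)/z_i^{p-1}=b_{ij}/w_i$. So the Jacobian $J$ of
$\Phi$ at $\b 0$ is given by
\[
(J\b h)_i=\frac{C}{w_i}\sum_j b_{ij}\,\theta_{ij}\,(h_i-h_j).
\]
In the norm $\|\b h\|_w=\sum_i w_i|h_i|$ we obtain
\begin{equation}\label{eq:J}
\|J\b h\|_w\le C\sum_{i,j}b_{ij}\theta_{ij}\bigl(|h_i|+|h_j|\bigr)
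=C\sum_{i,j}b_{ij}(\theta_{ij}+\theta_{ji})|h_i|=C\|\b h\|_w.
\end{equation}
By Taylor's theorem, $\delta_k=\|\b h^{(k)}\|_w$ satisfies
$\delta_{k+1}\le C\delta_k(1+M\delta_k)$ for some constant $M$. Since
$\delta_k\to0$ and $C<1$, the sum $S=\sum_k\delta_k$ is finite, and therefore
$\delta_k\le\delta_0e^{MS}C^k$. The claim follows because, by
\eqref{eq:normalize}, $\b x^{(k)}$ is a smooth function of $\b h^{(k)}$ for
$k\ge1$.
\end{proof}

\section{A Four-Node Example}\label{sec:example}
Here we explain why we have avoided the Thompson metric, and why
Corollary~\ref{cor:rate} does not repeat the explicit constants of
\cite[Corollary~4.6]{TH19}. Take the unweighted path with nodes $1,2,3,4$ in
this order, and let $\b v=(1,-1,1,-1)$.

\subsection{The Lipschitz Constant}
Let $\b x=(\xi,\eta,\eta,\xi)\in\mathcal S_p^+$ be positive, and set
$\tau=(\xi/\eta)^\alpha$ and
$\b x(t)=\b x e^{t\b v}/\|\b x e^{t\b v}\|_p$. Reversing the path has the
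same effect as changing the sign of $t$. The normalizing factors
$\|\b x e^{t\b v}\|_p$ and $\|T(\b x(t))\|_p$ are therefore even in $t$, and
constant up to $O(t^2)$. Since
$T(\b x(t))_1=(1+\tau^{-1}e^{-2\alpha t})^{-C/\alpha}$, we find
\[
d_T(\b x(t),\b x)=|t|+O(t^2),\qquad
\log\frac{G_\alpha(\b x(t))_1}{G_\alpha(\b x)_1}=\frac{2C}{1+\tau}\,t+O(t^2).
\]
As $\tau$ can be arbitrarily small, any Lipschitz constant for $G_\alpha$ in
the metric $d_T$ is at least $2C$. Thus \cite[Lemma~4.4]{TH19}, which implies
the constant $C$, does not hold as stated, and on this network $G_\alpha$ is
not a $d_T$-contraction when $\alpha<p\le2\alpha-1$. Theorem~\ref{thm:main}
shows that the main theorem of \cite{TH19} is nevertheless true in this range.

\subsection{The Error Constant}
The first bound of \cite[Corollary~4.6]{TH19} reads
$\|\b x^{(k+1)}-\b x^{(k)}\|_\infty\le\gamma C^k$, with
$\gamma=d_T(\b x^{(1)},\b x^{(0)})$. Take $\alpha=10$ and $p=20$. By
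uniqueness, $\b x^\star$ has the form $(\xi,\eta,\eta,\xi)$. With $\tau$ as
above, the first two equations of \eqref{eq:fixed} give
\[
\frac1\tau=1+\Bigl(\frac{1+\tau}{2}\Bigr)^{9/10}.
\]
This implies, in turn, $\tau<1$, $\tau>1/2$ and $\tau<4/7$. Hence
$\xi^{20}=\tau^2/(2+2\tau^2)>1/10$ and
\[
\frac{2\xi}{1+\tau}>\frac{14}{11}\,10^{-1/20}>1.1.
\]

Let $W$ be the space of vectors that change sign when the path is reversed.
It contains $\b v$ and is invariant under $J$. By \eqref{eq:J} the matrix
$J-I$ is injective, so $(J-I)\b h=\b v$ for some $\b h\in W$. Start from
$\b x^{(0)}=\b x^\star e^{t\b h}/\|\b x^\star e^{t\b h}\|_p$ with $t>0$. The
normalizing factors are again even in $t$, so
$\log\b x^{(k)}=\log\b x^\star+tJ^k\b h+O(t^2)$ for $k=0,1,2$. Consequently
\[
\gamma=t+O(t^2),\qquad
x_1^{(2)}-x_1^{(1)}=\xi\,(J\b v)_1\,t+O(t^2)
=\frac{2\xi}{1+\tau}\,Ct+O(t^2).
\]
For small $t$ the bound therefore fails at $k=1$.

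\section{Discussion}\label{sec:disc}
A contraction argument in the Thompson metric has to control the worst node at
every step, and the example shows that the worst relative difference between
two score vectors can grow. The comparison \eqref{eq:key} asks for much less:
it involves only a sum over all nodes, and only in the limit. The role of each
assumption is also visible. The condition $\alpha>1$ fixes the monotonicity of
$\varphi$. The condition $p>\alpha$ keeps the iterates away from zero, closes
the gap between $\b\ell$ and $\b u$, and makes the maximum strict.
Connectivity matters only in ruling out isolated nodes.

The exchange of indices relies on each edge having two ends. The argument as
written therefore does not cover the hypergraph extension in \cite{TH22}.

\end{document}
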